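\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\df}{\stackrel{\Delta}{=}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Lower-Bounding the ML Decoding Error Probability of Binary Linear Codes over AWGN Channels by Regular Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the maximum-likelihood~(ML) word-error probability of a binary linear code over the additive white Gaussian noise~(AWGN) channel is bounded from below using only a truncated weight spectrum. Suppose that the code has $M$ nonzero codewords of weight at most $d$. Firstly, we prove that, at every length and every signal-to-noise ratio~(SNR), its error probability is at least half that of a regular simplex of $M+1$ signals whose edge is the Euclidean distance corresponding to weight $d$. Nothing is assumed about the distances among the $M$ codewords. Binary simplex codes attain the bound up to the factor two. Secondly, we prove that, for any $M$ terms of the union bound, the error probability is at least the smaller of $1/M$ and half their sum. It follows that if the union-Bhattacharyya bound is at most one at some SNR, then at any SNR more than twice as large the relative error of the union bound is at most a positive power of the union bound itself. The proofs are based on Ehrhard's inequality and a maximum principle for the Gaussian measure of polyhedra.
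\end{abstract}

\section{Introduction}

The maximum-likelihood~(ML) word-error probability $P_e$ of a linear code can rarely be computed, and it is usually predicted from the weight spectrum $\{A_d\}$. Most of the available predictions are upper bounds~\cite{Sason06}. For bipolar signaling over the additive white Gaussian noise~(AWGN) channel with noise variance $\sigma^2$, Ma, Liu and Bai~\cite{Ma13} gave upper bounds that need only the low-weight part of the spectrum. They asked how many terms of the union bound should be counted, and observed that a truncated sum need not bound $P_e$ from either side. Behind this lies a converse question: how much error do the low-weight codewords actually force?

The difficulty is that the spectrum does not tell us how the pair-wise error events overlap. The overlaps can be computed for random ensembles~\cite{Gallager73}. For a specific code, the usual lower bounds~\cite{Seguin98,Cohen04,Behnamfar07}, which remain in use~\cite{Yao26}, come from second-order inequalities for the probability of a union. They replace the unknown correlation between two codewords of weight $d$ by its largest possible value $1-d_{\min}/(2d)$, where $d_{\min}$ is the minimum distance. For $d=d_{\min}$ this value is $1/2$, and Slepian's inequality~\cite{Slepian62} shows that the code is no better than a regular simplex with $A_{d_{\min}}+1$ vertices. For $d\gg d_{\min}$ the value is close to one, and most of the multiplicity is lost. The method of Burnashev~\cite{Burnashev00} and of Barg and McGregor~\cite{Barg05} exploits the fact that codewords which are close to each other cause errors of their own. It gives bounds on error exponents; see also~\cite{Ashikhmin00,Barg04}.

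Two other lines of work are related. Converses for signals of bounded energy~\cite{Polyanskiy11}, including the recent resolution of the weak simplex conjecture~\cite{Mulgund26}, can be applied to the codewords of weight at most $d$. They compare these codewords with a simplex whose \emph{circumradius} is $2\sqrt d$. Comparisons with the erasure channel~\cite{Samorodnitsky20,Hazla21,Kougang26,Hassani26} relate the weight spectrum to decoding thresholds. These use the binary alphabet more fully than we do, and can locate the threshold more accurately at a fixed rate.

Our main result is that one may always compute as if the correlation were $1/2$, at the price of a factor two. Let $M_d\df A_1+\cdots+A_d$. For every binary linear code, every $\sigma$ and every $d$, we prove that
\begin{equation}\label{intro1}
P_e\ \geq\ \frac12\left(1-\int_{-\infty}^{\infty}\varphi(\tau)\,\Phi\!\left(\frac{\sqrt{2d}}{\sigma}-\tau\right)^{M_d}{\rm d}\tau\right),
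\end{equation}
where $\varphi$ and $\Phi=1-Q$ are the standard normal density and distribution function. The expression in parentheses is the error probability of the regular simplex with $M_d+1$ vertices and \emph{edge} $2\sqrt d$. For large $M_d$ this gains $3$~dB over the comparison by circumradius. A binary simplex code has exactly this error probability. Hence no bound in terms of $M_d$ and $d/\sigma^2$ can exceed~(\ref{intro1}) by more than a factor two when $M_d+1$ is a power of two. For $M_d\geq2$ we also obtain the closed form
\begin{equation}\label{intro2}
P_e\ \geq\ Q\left(\left[\frac{\sqrt{2d}}{\sigma}-Q^{-1}\!\left(\frac1{M_d}\right)\right]^+\right),
\end{equation}
where $[x]^+=\max\{x,0\}$.

Our second result addresses the question of~\cite{Ma13} directly: any $M\leq1/P_e$ terms of the union bound, one per codeword, add up to at most $2P_e$. From a refinement of this statement we deduce that the union bound is asymptotically exact, with ratio tending to one, under a condition on the weight enumerator alone.

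The basic idea is as follows. By linearity, each low-weight codeword is decoded as reliably as the all-zero codeword, which prevents these codewords from clustering. This observation also underlies~\cite{Burnashev00,Barg05}. Instead of counting close pairs, we use Ehrhard's inequality~\cite{Ehrhard83} to turn it into a lower bound on every facet of an enlarged Voronoi region of the all-zero codeword. A maximum principle then carries this information back to the Voronoi region itself. Gaussian isoperimetry was applied to decoding regions earlier by Tillich and Z\'emor~\cite{Tillich04}, in order to prove sharp thresholds.

\textbf{Structure:} Sec.~\ref{sec2} collects the geometrical tools. In Sec.~\ref{sec3}, we prove~(\ref{intro1}) and~(\ref{intro2}). In Sec.~\ref{sec4}, we reverse the truncated union bound and apply the result to word- and bit-error probabilities. Tightness and examples are discussed in Sec.~\ref{sec5}, and Sec.~\ref{sec6} concludes the paper.

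\section{Preliminaries}\label{sec2}

\subsection{Voronoi Regions and Weighted Cells}

Let $\C[n,k]$ be a binary linear code with $k\geq1$, and let $W_H(c)$ be the Hamming weight of a codeword $c$. A code bit $c_i$ is sent as $1-2c_i$ over an AWGN channel with noise variance $\sigma^2$. The signal-to-noise ratio~(SNR) is $\gamma\df E_s/N_0=1/(2\sigma^2)$.

We move the image of the all-zero codeword to the origin and divide by $\sigma$. The codeword $c$ is then represented by $\ul x_c\df-2c/\sigma\in\R^n$, and the noise $\ul z$ is standard Gaussian. We write
\begin{equation}
\Delta_c\df\|\ul x_c\|=2\sqrt{W_H(c)}/\sigma,\qquad \ul e_c\df\ul x_c/\Delta_c\quad(c\neq0).
\end{equation}
No two of the unit vectors $\ul e_c$ are collinear. The standard Gaussian measure on any Euclidean space is denoted by $\mu$.

Let $\mathcal V_c$ be the Voronoi region of $\ul x_c$. Since the code is linear and the channel is symmetric, $\mu(\mathcal V_c-\ul x_c)=1-P_e$ for every $c\in\C$. When the all-zero codeword is sent, an error occurs whenever $\ip{\ul z}{\ul e_c}>\Delta_c/2$ for some $c\neq0$. For a set $\T$ of nonzero codewords, define
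\begin{equation}
U(\T)\df\sum_{c\in\T}Q(\Delta_c/2),\qquad U\df U(\C\setminus\{0\})=\sum_{d\geq1}A_dQ(\sqrt d/\sigma).
\end{equation}
Then $Q(\Delta_c/2)\leq P_e\leq U$ for every $c\neq0$.

Given such a set $\T$ and a vector $\ul h\in\R^\T$, define the \emph{weighted cells}
\begin{equation}
\D_c(\ul h)\df\left\{\ul y\in\R^n\mid \ip{\ul y}{\ul x_c}-h_c\geq\ip{\ul y}{\ul x_b}-h_b\ \text{for all }b\in\T\right\},\qquad c\in\T.
\end{equation}
They are closed and convex, and they partition $\R^n$ up to null sets. For $h^*_c\df\Delta_c^2/2$ we have $\D_c(\ul h^*)\supseteq\mathcal V_c$, and therefore
\begin{equation}\label{reliable}
\mu\big(\D_c(\ul h^*)-\ul x_c\big)\geq1-P_e.
\end{equation}

The following lemma is a form of the fact, used in~\cite{Agrell98,Ma13}, that triangles with bipolar vertices have no obtuse angle.

\begin{lemma}\label{lem-monotone}
For all $\ul h$, all $c\in\T$ and all $\lambda\geq0$, we have $\D_c(\ul h)+\lambda\ul e_c\subseteq\D_c(\ul h)$.
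\end{lemma}
\begin{IEEEproof}
For every $b\in\T$, the inner product $\ip{\ul x_c}{\ul x_c-\ul x_b}$ is $4/\sigma^2$ times the number of positions $i$ with $c_i=1$ and $b_i=0$. Hence it is non-negative.
\end{IEEEproof}

\subsection{Ehrhard's Inequality}

We use the inequality of~\cite{Ehrhard83} in the following form. Let $\mathcal A$, $\mathcal B$ and $\D$ be closed convex sets with $\theta\mathcal A+(1-\theta)\mathcal B\subseteq\D$, where $0\leq\theta\leq1$. Then, for all real $a$ and $b$,
\begin{equation}\label{ehrhard}
\mu(\mathcal A)\geq\Phi(a),\ \ \mu(\mathcal B)\geq\Phi(b)\quad\Longrightarrow\quad\mu(\D)\geq\Phi\big(\theta a+(1-\theta)b\big).
\end{equation}

Given a unit vector $\ul e$, the \emph{slice} of a set $\D$ at height $t$ is $\D[t]\df\{\ul v\perp\ul e\mid t\ul e+\ul v\in\D\}$. Its measure is taken in the hyperplane orthogonal to $\ul e$.

\begin{lemma}\label{lem-slice}
Let $\D$ be a closed convex set with $\D+\lambda\ul e\subseteq\D$ for all $\lambda\geq0$. Suppose that $\mu(\D-m\ul e)\geq\Phi(q)$ for some $m\in\R$ and $q\geq0$. If $r^2+s^2\leq q^2$, then
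\begin{equation}
\mu(\D[t])\geq\Phi(s)\qquad\text{for all }t\geq m-r.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Consider the Ehrhard symmetrization $\D^*\df\{(t,s')\in\R^2\mid\mu(\D[t])\geq\Phi(s')\}$. It is convex by~(\ref{ehrhard}). By Fubini's theorem,
\begin{equation}\label{fubini}
\mu\big(\D^*-(m,0)\big)=\int\varphi(t-m)\,\mu(\D[t])\,{\rm d}t=\mu(\D-m\ul e)\geq\Phi(q).
\end{equation}
Suppose that $(m-r,s)$ is not in the closure of $\D^*$. By strict separation, $\D^*-(m,0)$ lies in a half-plane $\{\ul w\mid\ip{\ul w}{\ul\nu}\leq\beta\}$ with $\|\ul\nu\|=1$ and $\beta<\ip{(-r,s)}{\ul\nu}\leq q$. This half-plane has measure $\Phi(\beta)<\Phi(q)$, contradicting~(\ref{fubini}).

Hence $(m-r,s)$ is a limit of points of $\D^*$. The slices increase with $t$, so the claim follows for $t>m-r$. Since $\D$ is closed, $\D[m-r]$ is the intersection of these slices, and the claim also holds for $t=m-r$.
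\end{IEEEproof}

\subsection{The Regular Simplex}

Throughout, $\tau,\xi,\xi_1,\xi_2,\ldots$ are independent standard normal variables. Any $M+1$ orthogonal signals of amplitude $\alpha$ form a regular simplex with edge $\sqrt2\alpha$. Its ML error probability in standard Gaussian noise is
\begin{equation}\label{simplex}
S(M,\alpha)\df\Pr\left\{\tau+\max_{1\leq j\leq M}\xi_j>\alpha\right\}=1-\int\varphi(u)\,\Phi(\alpha-u)^M\,{\rm d}u,
\end{equation}
with $S(0,\alpha)=0$. The edge that corresponds to Hamming distance $d$ is $2\sqrt d/\sigma$, so we set
\begin{equation}
\alpha_d\df\sqrt{2d}/\sigma.
\end{equation}

\section{Lower Bounds Using Truncated Weight Spectrum}\label{sec3}

\subsection{A Maximum Principle}

Let $\T$ be a nonempty set of nonzero codewords. For $\ul t\in\R^\T$ and $c\in\T$, define
\begin{align}
F(\ul t)&\df\Pr\left\{\ip{\ul z}{\ul e_b}\leq t_b\ \text{for all }b\in\T\right\},\\
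p_c(\ul t)&\df\mu\left\{\ul v\perp\ul e_c\mid\ip{t_c\ul e_c+\ul v}{\ul e_b}\leq t_b\ \text{for all }b\in\T\setminus\{c\}\right\}.\label{facet}
\end{align}
Thus $F$ is the measure of a polyhedron, and $p_c$ is the measure of one of its facets within the hyperplane of that facet. No $\ul e_b$ with $b\neq c$ is collinear with $\ul e_c$, so each $\ip{\ul v}{\ul e_b}$ in~(\ref{facet}) is a non-degenerate Gaussian variable, and $p_c$ is continuous. Conditioning on $\ip{\ul z}{\ul e_c}$ then shows that $F$ is continuously differentiable, with
\begin{equation}\label{gradient}
\frac{\partial F}{\partial t_c}(\ul t)=\varphi(t_c)\,p_c(\ul t).
\end{equation}
Inequalities between vectors are understood componentwise.

\begin{lemma}\label{lem-max}
Let $\ul t^0\in\R^\T$, and let $g_c$ $(c\in\T)$ be affine functions on $\R$ such that $p_c(\ul t^0)\geq\Phi(g_c(t^0_c))$. Define
\begin{equation}\label{J}
J(\ul t)\df F(\ul t)-\sum_{c\in\T}\int_{-\infty}^{t_c}\varphi(u)\,\Phi(g_c(u))\,{\rm d}u.
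\end{equation}
Then $J(\ul t)\leq\max\{0,J(\ul t^0)\}$ for all $\ul t\leq\ul t^0$.
\end{lemma}
\begin{IEEEproof}
Let $J^*$ be the supremum of $J$ over $\{\ul t\leq\ul t^0\}$. We may assume that $J^*>0$. Since $J(\ul t)\leq\Phi(\min_ct_c)$, the set $\{\ul t\leq\ul t^0\mid J(\ul t)\geq J^*/2\}$ is compact. Hence the supremum is attained at some $\ul t^*$. Every coordinate of $\ul t^*$ can be decreased without leaving the domain, so all partial derivatives of $J$ at $\ul t^*$ are non-negative. By~(\ref{gradient}), the inequalities
\begin{equation}\label{large}
p_c(\ul t)\geq\Phi(g_c(t_c)),\qquad c\in\T,
\end{equation}
therefore hold at $\ul t=\ul t^*$. They also hold at $\ul t=\ul t^0$, by assumption.

The constraints in~(\ref{facet}) are linear in $(\ul v,\ul t)$. Thus the facet at $\theta\ul t^*+(1-\theta)\ul t^0$ contains the same convex combination of the facets at $\ul t^*$ and $\ul t^0$. Since $g_c$ is affine, (\ref{ehrhard}) shows that~(\ref{large}) holds on the whole segment from $\ul t^*$ to $\ul t^0$. Hence the gradient of $J$ is non-negative on this segment. Its direction $\ul t^0-\ul t^*$ is also non-negative, so $J(\ul t^0)\geq J(\ul t^*)=J^*$.
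\end{IEEEproof}

\subsection{Reduction to the Plane}

We need one elementary estimate in two dimensions.

\begin{lemma}\label{lem-plane}
For $\ell\geq0$, $a\geq0$ and $0<\rho\leq1$,
\begin{equation}
\Pr\left\{\xi\geq\ell,\ \ a-\rho(\xi-\ell)\leq\tau\leq a+\xi/\rho\right\}\geq Q(\ell)\,Q(a).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Compared with $\{\xi\geq\ell,\ \tau\geq a\}$, the event on the left gains $\{0<a-\tau\leq\rho(\xi-\ell)\}$ and loses $\{\xi\geq\ell,\ \tau-a>\xi/\rho\}$. For $u\geq0$ we have $\varphi(a-u)\geq e^{-a^2/2}\varphi(u)\geq\varphi(a+u)$. So the gain is at least $e^{-a^2/2}\Pr\{0\leq\tau\leq\rho(\xi-\ell)\}$, and the loss is at most
\[
e^{-a^2/2}\Pr\{\ell\leq\xi\leq\rho\tau\}=e^{-a^2/2}\Pr\{\ell\leq\tau\leq\rho\xi\}.
\]
Fix $\xi$. If the interval $[\ell,\rho\xi]$ is nonempty, it lies in $[0,\infty)$ and has length $\rho\xi-\ell\leq\rho(\xi-\ell)$. Its Gaussian measure is then at most that of $[0,\rho(\xi-\ell)]$. Hence the gain is at least the loss.
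\end{IEEEproof}

The next proposition is the key step. It turns an upper bound on $P_e$ into a lower bound on $P_e$.

\begin{proposition}\label{prop-key}
Let $M=M_d\geq2$ and $\alpha=\alpha_d$. Suppose that $q\geq0$ and $\ell\geq0$ satisfy
\begin{equation}
q+\ell=\alpha,\qquad P_e\leq Q(q),\qquad MQ(\ell)\leq1.
\end{equation}
Then
\begin{equation}\label{key}
P_e\geq M\max\Big\{Q(\ell)\,Q(q),\ \ \Pr\{\tau\leq q,\ \tau+\xi\geq\alpha\}\Big\}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $\T$ be the set of nonzero codewords of weight at most $d$, so that $\Delta_c\leq\sqrt2\alpha$ for $c\in\T$.

\emph{Step 1. The facets of an enlarged Voronoi region.} For $\lambda\geq0$, define $\ul t(\lambda)$ by
\begin{equation}
t_c(\lambda)\df\frac{\Delta_c}2+\frac\lambda{\Delta_c},
\end{equation}
and put $\ul t^0\df\ul t(\alpha\ell)$. Note that $\ul t(0)\leq\ul t^0$ and $P_e\geq1-F(\ul t(0))$.

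The inequality $\ip{\ul y}{\ul e_b}\leq t_b(\lambda)$ is equivalent to $\ip{\ul y}{\ul x_b}-h^*_b\leq\lambda$. Hence the set in~(\ref{facet}) at $\ul t(\lambda)$ is the slice of $\D_c(\ul h^*)$ at height $t_c(\lambda)$ in the direction $\ul e_c$. For $\lambda\geq\alpha\ell$,
\[
\Delta_c-t_c(\lambda)\leq\frac{\Delta_c}2-\frac{\alpha\ell}{\Delta_c}\leq\frac{\alpha}{\sqrt2}-\frac{\ell}{\sqrt2}=\frac q{\sqrt2}.
\]
By~(\ref{reliable}) and Lemma~\ref{lem-monotone}, we may apply Lemma~\ref{lem-slice} with $m=\Delta_c$ and $r=s=q/\sqrt2$. This gives
\begin{equation}\label{facetbound}
p_c(\ul t(\lambda))\geq\Phi(q/\sqrt2)\qquad\text{for all }\lambda\geq\alpha\ell,\ c\in\T.
\end{equation}
Integrating~(\ref{gradient}) along $\ul t(\lambda)$ from $\lambda=\alpha\ell$ to infinity, we obtain
\begin{equation}\label{outside}
1-F(\ul t^0)\geq\sum_{c\in\T}Q(t^0_c)\,\Phi(q/\sqrt2).
\end{equation}

\emph{Step 2. The affine functions.} Call $c$ \emph{long} if $\Delta_c\geq\sqrt2\ell$, and \emph{short} otherwise. For long $c$, put $\omega_c=\pi/4$. For short $c$, define $\omega_c\in(0,\pi/4)$ by $\Delta_c=2\ell\sin\omega_c$. Let
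\begin{equation}
g_c(t)\df\frac{t\sin\omega_c-\ell}{\cos\omega_c}.
\end{equation}
We claim that
\begin{equation}\label{top}
g_c(t^0_c)\leq q/\sqrt2.
\end{equation}
For long $c$, the inequality $(\Delta_c-\sqrt2\ell)(\Delta_c-\sqrt2\alpha)\leq0$ gives $t^0_c\leq(\ell+\alpha)/\sqrt2$. For short $c$, we have $t^0_c\sin\omega_c=\ell\sin^2\omega_c+\alpha/2$. In both cases $t^0_c\sin\omega_c\leq(\ell+\alpha)/2=\ell+q/2$. Since $\cos\omega_c\geq1/\sqrt2$, (\ref{top}) follows. By~(\ref{facetbound}) and~(\ref{top}), the assumption of Lemma~\ref{lem-max} is satisfied.

\emph{Step 3. The maximum principle.} Consider the planar wedges
\[
\Omega_c\df\left\{(t,s)\mid s\leq g_c(t),\ s\leq q/\sqrt2\right\}.
\]
The half-plane $\{s\leq g_c(t)\}$ has measure $Q(\ell)$, so
\[
w\df\sum_{c\in\T}\mu(\Omega_c)\leq MQ(\ell)\leq1.
\]
The function $g_c$ is increasing. By~(\ref{top}), for $t_c\leq t^0_c$ the integral in~(\ref{J}) therefore equals $\mu(\Omega_c\cap\{t\leq t_c\})$. Moreover, (\ref{outside}) implies $1-F(\ul t^0)\geq\sum_c\mu(\Omega_c\cap\{t>t^0_c\})$. These two facts give $J(\ul t^0)\leq1-w$. Since $1-w\geq0$, Lemma~\ref{lem-max} yields $J(\ul t(0))\leq1-w$. Consequently,
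\begin{equation}\label{wedges}
P_e\geq1-F(\ul t(0))\geq\sum_{c\in\T}\beta_c,\qquad\text{where }\ \beta_c\df\mu\big(\Omega_c\cap\{t\geq\Delta_c/2\}\big).
\end{equation}

\emph{Step 4. The measure of each wedge.} Let $B\df\Pr\{\tau\leq q,\ \tau+\xi\geq\alpha\}$. It remains to show that $\beta_c\geq\max\{Q(\ell)Q(q),B\}$ for every $c$. Rotate the plane by writing
\[
t=\xi\sin\omega_c+\tau\cos\omega_c,\qquad s=-\xi\cos\omega_c+\tau\sin\omega_c.
\]
The condition $s\leq g_c(t)$ becomes $\xi\geq\ell$.

If $c$ is long, we use $\Delta_c/2\leq\alpha/\sqrt2$ to get
\[
\beta_c\geq\Pr\{\xi\geq\ell,\ \ q-(\xi-\ell)\leq\tau\leq q+\xi\}.
\]
This is at least $Q(\ell)Q(q)$ by Lemma~\ref{lem-plane}. It is also at least $B$. Indeed, $\tau\leq q$ and $\tau+\xi\geq q+\ell$ imply $\xi\geq\ell\geq0$, and hence all three conditions.

If $c$ is short, then $\Delta_c/2=\ell\sin\omega_c$. Keeping only the part of $\Omega_c$ with $s\leq0$, we get
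\[
\beta_c\geq\Pr\{\xi\geq\ell,\ \ -(\xi-\ell)\tan\omega_c\leq\tau\leq\xi\cot\omega_c\}\geq Q(\ell)/2
\]
by Lemma~\ref{lem-plane}. Clearly $Q(\ell)/2\geq Q(\ell)Q(q)$. Finally, $Q(\ell+u)\leq Q(\ell)e^{-u^2/2}$ for $u\geq0$, so
\[
B=\int_0^\infty\varphi(q-u)\,Q(\ell+u)\,{\rm d}u\leq Q(\ell)\int_0^\infty\varphi(0)\,e^{-u^2/2}\,{\rm d}u=Q(\ell)/2.
\]
Substituting these estimates into~(\ref{wedges}) proves~(\ref{key}).
\end{IEEEproof}

\subsection{The Main Bounds}

\begin{theorem}\label{thm-closed}
For every binary linear code, every $\sigma>0$ and every $d$ with $M_d\geq2$,
\begin{equation}\label{closed}
P_e\geq Q\left(\left[\frac{\sqrt{2d}}\sigma-Q^{-1}\!\left(\frac1{M_d}\right)\right]^+\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\ell=Q^{-1}(1/M_d)\geq0$. Assume first that $\alpha_d\geq\ell$, and put $q=\alpha_d-\ell$. If $P_e<Q(q)$, Proposition~\ref{prop-key} gives $P_e\geq M_dQ(\ell)Q(q)=Q(q)$, a contradiction.

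If $\alpha_d<\ell$, decrease $\sigma$ until $\alpha_d=\ell$. This dilates the convex set $\mathcal V_0$, which contains the origin, so the error probability does not increase. By the first case, the new error probability is at least $1/2$.
\end{IEEEproof}

We can now prove the main result of this paper.

\begin{theorem}\label{thm-simplex}
For every binary linear code, every $\sigma>0$ and every $d$,
\begin{equation}\label{main}
P_e\geq\frac12\,S\!\left(M_d,\frac{\sqrt{2d}}\sigma\right).
\end{equation}
\end{theorem}
\begin{IEEEproof}
The claim is trivial if $M_d=0$ or $P_e\geq1/2$. If $M_d=1$, then $S(1,\alpha_d)=Q(\sqrt d/\sigma)\leq P_e$.

In the remaining case, put $q=Q^{-1}(P_e)>0$ and $\ell=\alpha_d-q$. By Theorem~\ref{thm-closed}, $\ell\geq Q^{-1}(1/M_d)\geq0$, so Proposition~\ref{prop-key} applies. We now bound the error probability of the simplex by Gallager's first bounding technique~\cite{Sason06}, with good region $\{\tau\leq q\}$. From~(\ref{simplex}),
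\[
S(M_d,\alpha_d)\leq\Pr\{\tau>q\}+M_d\Pr\{\tau\leq q,\ \tau+\xi\geq\alpha_d\}.
\]
The first term equals $P_e$. The second term is at most $P_e$ by~(\ref{key}).
\end{IEEEproof}

{\bf Remark.} Both bounds increase with $M_d$, so any lower bound on $M_d$ may be used, such as the outcome of an incomplete search for low-weight codewords. Together with~\cite[Theorem~1]{Ma13}, they enclose $P_e$ using a truncated spectrum only. Read in the other direction, Theorem~\ref{thm-closed} says that every linear code with $P_e<1/2$ satisfies $M_d\leq1/Q\big(\sqrt{2d}/\sigma-Q^{-1}(P_e)\big)$ for all $d$.

{\bf Remark.} Linearity was used only to ensure that every codeword has error probability at most $P_e$. The two theorems therefore hold for any binary code, if $P_e$ is the maximal error probability of ML decoding and $M_d$ counts the other codewords within Hamming distance $d$ of any one fixed codeword. They concern specific codes, and the average spectrum of an ensemble may not be substituted for $M_d$.

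\section{Reversed Union Bounds}\label{sec4}

\subsection{The Truncated Union Bound as a Lower Bound}

Theorem~\ref{thm-simplex} treats every codeword of weight at most $d$ as if it had weight $d$. When $P_e$ is small, each codeword can be counted with its own pair-wise error probability.

\begin{theorem}\label{thm-reverse}
Let $\T$ be any set of $M\geq2$ nonzero codewords of a binary linear code. If $P_e\leq1/M$, then
\begin{equation}\label{reverse}
P_e\geq\Phi\!\left(\frac{Q^{-1}(P_e)-Q^{-1}(1/M)}2\right)U(\T).
\end{equation}
Consequently, for every set $\T$ of $M\geq1$ nonzero codewords and every $\sigma>0$,
\begin{equation}\label{reversemin}
P_e\geq\min\left\{\frac1M,\ \frac12\sum_{c\in\T}Q\!\left(\frac{\sqrt{W_H(c)}}\sigma\right)\right\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
We first choose $\ul h$ so that $\mu(\D_c(\ul h))=1/M$ for every $c\in\T$. The existence of such weights is well known~\cite{Aurenhammer98}, and we recall the argument. The function
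\[
G(\ul h)\df\mathbf E\Big\{\max_{c\in\T}\big(\ip{\ul z}{\ul x_c}-h_c\big)\Big\}+\frac1M\sum_{c\in\T}h_c
\]
is differentiable, with $\partial G/\partial h_c=1/M-\mu(\D_c(\ul h))$. It does not change when a constant is added to all the $h_c$. When $\min_ch_c=0$, it is at least $\frac1M\sum_ch_c$. Hence $G$ attains its minimum, and a minimizer has the required property.

Let $q=Q^{-1}(P_e)$, $\ell=Q^{-1}(1/M)$ and $\kappa=(q-\ell)/2\geq0$. Consider the cells $\mathcal H_c\df\D_c\big((\ul h+\ul h^*)/2\big)$. The inequalities defining a cell are linear in the point and the weights, so
\[
\mathcal H_c-\tfrac12\ul x_c\ \supseteq\ \tfrac12\D_c(\ul h)+\tfrac12\big(\D_c(\ul h^*)-\ul x_c\big).
\]
Here $\mu(\D_c(\ul h))=\Phi(-\ell)$, and $\mu(\D_c(\ul h^*)-\ul x_c)\geq\Phi(q)$ by~(\ref{reliable}). From~(\ref{ehrhard}) we get $\mu(\mathcal H_c-\ul x_c/2)\geq\Phi(\kappa)$.

By Lemma~\ref{lem-monotone}, we may apply Lemma~\ref{lem-slice} with $m=\Delta_c/2$, $r=0$ and $s=\kappa$. It shows that every slice of $\mathcal H_c$ at height $t\geq\Delta_c/2$ has measure at least $\Phi(\kappa)$. Therefore
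\[
\Pr\{\ul z\in\mathcal H_c,\ \ip{\ul z}{\ul e_c}>\Delta_c/2\}\geq\Phi(\kappa)\,Q(\Delta_c/2).
\]
These events are disjoint up to null sets, and each of them causes a decoding error. Summing over $c\in\T$ proves~(\ref{reverse}). Since $\Phi(\kappa)\geq1/2$, (\ref{reversemin}) follows for $M\geq2$. For $M=1$ it is obvious.
\end{IEEEproof}

\subsection{Exactness of the Union Bound}

\begin{theorem}\label{thm-exact}
Suppose that a binary linear code satisfies
\begin{equation}\label{bhatt}
\sum_{d\geq1}A_de^{-\gamma_0d}\leq1
\end{equation}
for some $\gamma_0>0$. Let the SNR be $\gamma>2\gamma_0$, and put $\epsilon=1-2\gamma_0/\gamma$. Then $U\leq\frac12e^{-(\gamma-\gamma_0)d_{\min}}$, and
\begin{equation}\label{exact}
\left(1-U^{\epsilon^2/16}\right)U\leq P_e\leq U.
\end{equation}
\end{theorem}
\begin{IEEEproof}
We have $Q(\sqrt d/\sigma)\leq\frac12e^{-\gamma d}$. By~(\ref{bhatt}), for every $D\geq0$ the terms of $U$ with $d\geq D$ add up to at most $\frac12e^{-(\gamma-\gamma_0)D}$. Taking $D=d_{\min}$ gives the first claim.

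Now put $L=\ln(1/U)>0$ and $D=2L/\gamma$. Let $\T$ be the set of nonzero codewords of weight less than $D$, and let $M=|\T|$. The estimate above and~(\ref{bhatt}) give
\[
U(\T)\geq\left(1-\tfrac12U^\epsilon\right)U,\qquad1\leq M\leq e^{\gamma_0D}=U^{-(1-\epsilon)}.
\]
If $M=1$, then $P_e\geq U(\T)$ and we are done. Otherwise~(\ref{reverse}) applies, because $P_e\leq U\leq1/M$.

Let $\psi(x)\df\sqrt{-2\ln Q(x)}$, and let $m\df\varphi(x)/Q(x)=\mathbf E\{\xi\mid\xi>x\}$. Jensen's inequality gives
\[
e^{m^2}\leq\mathbf E\{e^{m\xi}\mid\xi>x\}\leq e^{m^2/2}/Q(x),
\]
so $\psi'(x)=m/\psi(x)\leq1$. With $q$, $\ell$ and $\kappa$ as in the previous proof, it follows that
\[
2\kappa=q-\ell\geq\psi(q)-\psi(\ell)\geq\sqrt{2L}\left(1-\sqrt{1-\epsilon}\right)\geq\frac\epsilon2\sqrt{2L}.
\]
Hence $Q(\kappa)\leq\frac12e^{-\kappa^2/2}\leq\frac12U^{\epsilon^2/16}$. By~(\ref{reverse}), $P_e\geq(1-\frac12U^{\epsilon^2/16})(1-\frac12U^\epsilon)U$, which implies~(\ref{exact}).
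\end{IEEEproof}

In particular, consider any sequence of codes with $d_{\min}\to\infty$ that satisfy~(\ref{bhatt}) with a common $\gamma_0$. At every fixed SNR $\gamma>2\gamma_0$, the ratio $P_e/U$ tends to one exponentially fast in $d_{\min}$.

\subsection{Bounds for Bit-Error Probabilities}

Fix a linear encoder, and let $i(c)$ be the weight of the message encoded into $c$. The bit-error probability of the ML decoder and its union bound are
\[
P_b\df\sum_{c\neq0}\frac{i(c)}k\,\mu(\mathcal V_c),\qquad U_b\df\sum_{c\neq0}\frac{i(c)}k\,Q(\Delta_c/2).
\]

\begin{proposition}
Under the assumptions of Theorem~\ref{thm-exact}, $\big(1-kU^{\epsilon^2/16}\big)U_b\leq P_b\leq U_b$.
\end{proposition}
\begin{IEEEproof}
The differences $Q(\Delta_c/2)-\mu(\mathcal V_c)$ are non-negative, and their sum over $c\neq0$ is $U-P_e$. Since $1\leq i(c)\leq k$, we have $0\leq U_b-P_b\leq U-P_e$ and $U\leq kU_b$. Now apply~(\ref{exact}).
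\end{IEEEproof}

\section{Tightness and Examples}\label{sec5}

\subsection{Tightness of the Proposed Bounds}

Our bounds depend on the weights and the noise only through the ratios $d/\sigma^2$. They do not change when every code bit is repeated $K$ times and $\sigma^2$ is multiplied by $K$. The tightness statements below refer to bounds of this kind, and the codes that witness them have low rates.

The binary simplex code of dimension $j$ has $M=2^j-1$ nonzero codewords, all of weight $d=2^{j-1}$. Its error probability is exactly $S(M,\alpha_d)$, and $\alpha_d$ takes every positive value as $\sigma$ varies. Hence the constant $1/2$ in~(\ref{main}) cannot be replaced by a number greater than one. Moreover, little can be gained by using lower bounds on all the $M_d$ together.

\begin{proposition}
Given $\C[n,k]$ and $\sigma$, let $K=2^{k-1}$. There is a binary linear code which has at least $M_d$ nonzero codewords of weight at most $Kd$ for every $d$, and whose ML error probability at noise variance $K\sigma^2$ is at most $2k\max_dS(M_d,\alpha_d)$.
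\end{proposition}
\begin{IEEEproof}
For $1\leq j\leq k$, let $d_j$ be the least $d$ with $M_d\geq2^{j-1}$. Repeat every bit of the simplex code of dimension $j$ exactly $2^{k-j}d_j$ times, so that its nonzero weight becomes $Kd_j$. Take the direct sum of these $k$ codes.

If $2^{j-1}\leq M_d\leq2^j-1$, then $d_j\leq d$, and the $j$-th summand supplies the required codewords. The error probability is at most $\sum_jS(2^j-1,\alpha_{d_j})$. By~(\ref{simplex}), $S$ is increasing and subadditive in $M$. Hence the $j$-th term is at most $2S(M_{d_j},\alpha_{d_j})$.
\end{IEEEproof}

\begin{proposition}
The constant $1/2$ in~(\ref{reversemin}) cannot be increased. Furthermore, for every $\eta\in(1,2)$ there are codes and SNRs for which~(\ref{bhatt}) holds, $\gamma/\gamma_0\to\eta$ and $U\to0$, but $P_e/U\to0$. Thus the factor $2$ in Theorem~\ref{thm-exact} cannot be decreased.
\end{proposition}
\begin{IEEEproof}
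Take simplex codes with $M\to\infty$. Write $\alpha=\alpha_d$ and $\ell=Q^{-1}(1/M)\sim\sqrt{2\ln M}$, so that $U=Q(\alpha/\sqrt2)/Q(\ell)$. The conditions $\tau\leq\alpha-\ell$ and $\tau+\xi\geq\alpha$ imply $\xi-\tau\geq2\ell-\alpha$, and $\xi-\tau$ is independent of $\tau+\xi$. Splitting~(\ref{simplex}) at $\tau=\alpha-\ell$, we obtain
\begin{equation}\label{ratio}
\frac{P_e}U\leq\frac{Q(\alpha-\ell)\,Q(\ell)}{Q(\alpha/\sqrt2)}+Q\!\left(\frac{2\ell-\alpha}{\sqrt2}\right).
\end{equation}
Suppose that $\alpha/\ell$ has a finite limit greater than one. Since $Q(x)\sim\varphi(x)/x$, the first term is $O\big(\ell^{-1}e^{-(\alpha-2\ell)^2/4}\big)$, which tends to zero.

For the first claim, choose $\sigma$ so that $U=1/M$. Then $Q(\alpha/\sqrt2)=Q(\ell)^2$, which gives $\alpha=2\ell+O(\ell^{-1}\ln\ell)$. By~(\ref{ratio}), $P_e\leq(\frac12+o(1))U$.

For the second claim, choose $\sigma$ so that $\alpha=\sqrt{2\eta}\,\ell$, and take $\gamma_0=(\ln M)/d$. Then $\gamma/\gamma_0=\alpha^2/(4\ln M)\to\eta$ and $U=M^{1-\eta+o(1)}\to0$. Both terms in~(\ref{ratio}) tend to zero.
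\end{IEEEproof}

\subsection{Examples}

Let $a=\ln M_d$, and let $\gamma d\to\infty$ with $a/(\gamma d)$ fixed. The error exponent of orthogonal signals~\cite[Sec.~8.2]{Gallager68} and Theorem~\ref{thm-simplex} give
\begin{equation}\label{exponent}
-\ln P_e\leq o(\gamma d)+\begin{cases}\gamma d-a,&0\leq a\leq\gamma d/2,\\[2pt]\big(\sqrt{2\gamma d}-\sqrt a\big)^2,&\gamma d/2\leq a\leq2\gamma d.\end{cases}
\end{equation}
The minimum distance does not appear. For example, suppose that $\ln A_d\sim\gamma d$ and $d_{\min}=0.4d$. A single minimum-weight codeword bounds $-\ln P_e$ by about $0.4\gamma d$. If all correlations among the codewords of weight $d$ are given the worst-case value $0.8$, their union event becomes $\{\sqrt{0.8}\,\tau+\sqrt{0.2}\max_j\xi_j>\sqrt{2\gamma d}\}$. Its exponent is $(1-\sqrt{0.2})^2\gamma d/0.8\approx0.38\gamma d$. In contrast, (\ref{exponent}) gives $(\sqrt2-1)^2\gamma d\approx0.17\gamma d$.

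Next, consider any sequence of rate-$1/2$ linear codes with $A_d\leq\binom nd2^{-n/2+o(n)}$ uniformly in $d\geq1$. For large $n$, (\ref{bhatt}) holds with any fixed $\gamma_0>\ln(1+\sqrt2)\approx0.881$. By Theorem~\ref{thm-exact}, $P_e/U\to1$ exponentially fast in $n$ for every $\gamma>1.763$. This range is not confined to SNRs at which the minimum distance dominates. For a typical random linear code at $\gamma=1.8$, the union bound is dominated by about $2^{0.089n}$ codewords of weight near $0.142n$, while $d_{\min}\approx0.110n$.

\section{Conclusions}\label{sec6}

We have shown that, over the AWGN channel, the low-weight codewords of a binary linear code force at least half the error probability of the corresponding regular simplex, however they are arranged. We have also shown that half of a truncated union bound is a lower bound as long as it counts at most $1/P_e$ codewords. Both results hold at every length and need only a truncated weight spectrum.

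Two questions remain open. We do not know whether the constant $1/2$ in Theorem~\ref{thm-simplex} can be replaced by one, as it can for $d=d_{\min}$. Also, our bounds do not use the length of the code or the SNR per code bit separately from $d/\sigma^2$. It would be of interest to find a refinement that is exponentially tight for random linear codes at every rate below capacity, and that extends to channels other than the AWGN channel.

\end{document}
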